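# Averaging realistic curves: hardness and a near-linear time approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging is the basic step of centroid-based clustering. Given $n$ curves of complexity at most $m$, the average curve problem for Dynamic Time Warping (DTW) asks for a center curve that minimizes the sum of the distances to the input. The problem is NP-hard. The published algorithms with guarantees take time exponential in $n$ or in the complexity of the center, or they lose a factor polynomial in $m$. Struijs asked whether natural classes of curves allow good approximations.

We show that packedness alone does not: unless P = NP, there is no constant-factor approximation for 7-packed curves in the plane. For packed curves that are evenly sampled and of comparable complexity, we give a $(1+\varepsilon)$-approximation in $O(nm\log^8(nm))$ time, for any number of curves and any complexity of the center. The guarantee holds against all centers of bounded edge length. It holds against all centers if the input curves are within a bounded number of sampling steps of each other in the discrete Fréchet distance. This covers arbitrary bounded time series when time is included as a coordinate. On the same class of curves, the minimum enclosing ball problem for the discrete Fréchet distance remains NP-hard to approximate within $2-\varepsilon$.

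# 1 Introduction

A cluster of trajectories or time series is commonly summarized by its average under the DTW distance. In practice this average is computed by heuristics. The usual tools for proving guarantees do not apply, since DTW violates the triangle inequality and the center has an unbounded number of degrees of freedom.

Struijs [15] proved that computing an average curve under DTW is NP-hard. The thesis closes by suggesting that the natural curve classes of Agarwal et al. [1] may allow reasonable approximations. In this paper, we examine that suggestion for packed curves. The answer depends on the sampling. With arbitrary sampling no constant factor is possible, while with even sampling there is an approximation scheme that runs in near-linear time.

## 1.1 Problem definition

**Distance measures on curves.** Fix a dimension $d$ and an integer $p\ge1$. A *curve* $P$ is a sequence of vertices $P(1),\dots,P(|P|)$ in $\mathbb R^d$, and $P[i,j]$ denotes a subcurve. The *speed* of a curve is the length of its longest edge.

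An *alignment* of $P$ and $Q$ is a sequence of index pairs from $(1,1)$ to $(|P|,|Q|)$ in which each step increases one or both indices by one. We call a pair $(i,j)$ a *link*. Its *length* is $\|P(i)-Q(j)\|$ and its *cost* is the $p$-th power of its length. The distance $\mathrm{DTW}(P,Q)$ is the least total cost of an alignment. The discrete Fréchet distance is the least possible length of a longest link.

**Regular curves.** A curve is *$\varphi$-packed* if its length inside any ball of radius $r$ is at most $\varphi r$ [10].

**Definition 1.** A curve is *$\kappa$-regular* if its speed is at most 1 and every ball of radius $r\ge1$ contains at most $\kappa r$ of its vertices, counted with multiplicity. A collection $G$ of $n$ curves is *$\kappa$-regular* if each of its curves is $\kappa$-regular and has between $m/\kappa$ and $m$ vertices.

The unit of length is thus the sampling step. A $\varphi$-packed curve with edge lengths in $[1/s,1]$ is $O(\varphi s)$-regular, and a $\kappa$-regular curve is $O(\kappa)$-packed. Regular curves may cross themselves, retrace their route and make short stops.

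**Measuring the quality of centers.** The *minimum enclosing ball* (MEB) problem asks for a center that minimizes the largest distance to a curve of $G$. The *average curve* problem asks for a center $c$ that minimizes
$$\mathrm{cost}(c)=\sum_{P\in G}\mathrm{DTW}(c,P).$$
For $p=1$ this is the average-DTW problem of [15], and for $p=2$ it is the usual DTW mean [4]. We write $\mathrm{OPT}$ for the infimum of the cost over all curves, and $\mathrm{OPT}_\lambda$ for the infimum over curves of speed at most $\lambda\ge1$. Neither restricts the complexity of the center.

A bound on the speed matters when the input curves are far apart. Take $p=1$ and two parallel segments at distance $m$, each sampled with $m$ unit steps. A center that runs between them costs $\Theta(m^2)$. A center that jumps back and forth between them $\sqrt m$ times costs only $O(m^{3/2})$, although it resembles neither.

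## 1.2 Related work

The average curve problem for DTW is NP-hard [15] and W[1]-hard in $n$ [7, 5]. Brill et al. [4] solve it for $d=1$ and $p=2$ in $O(m^{2n+1}2^nn)$ time, and they give a polynomial algorithm when both input and center are binary. The widely used methods of Petitjean et al. [14] and of Cuturi and Blondel [9] have no approximation guarantee.

For centers with at most $\ell$ vertices, Buchin et al. [6] give constant-factor algorithms and, for $p=1$, an approximation scheme. These take time exponential in $\ell$. Conradi et al. [8] achieve polynomial time with a factor that is polynomial in $m$ and $\ell$. This loss comes from the triangle inequality, which DTW satisfies in general only up to a factor that grows with $m$ [13].

Agarwal et al. [1] approximate the DTW distance of *two* packed curves in near-linear time. Har-Peled and Raichel [11] approximate a center of a *constant* number of packed curves under the weak Fréchet distance. We are not aware of an earlier polynomial-time constant-factor approximation for the DTW average on a geometric class of curves when both $n$ and $\ell$ are unbounded.

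## 1.3 Results

Our main result is an approximation scheme for $\kappa$-regular collections. For fixed $d,p,\kappa,\lambda$ and $\varepsilon$, it runs in $O(nm\log^8(nm))$ time and finds a center of speed at most $(1+\varepsilon)\lambda$ and cost at most $(1+\varepsilon)\mathrm{OPT}_\lambda$ (Theorem 14). If the pairwise discrete Fréchet distances are bounded by a constant $\Lambda$, it achieves cost $(1+\varepsilon)\mathrm{OPT}$, so it approximates the unrestricted problem (Theorem 15). For time series with time as a coordinate, no assumption on their shape is needed (Corollary 16).

We first prove two hardness results that delimit this. In Section 2, we show that the factor $2-\varepsilon$ hardness of the discrete Fréchet MEB problem [15] persists for regular curves in 1D. So on regular input, DTW is the easier of the two measures to approximate. In Section 3, we show that packedness without a condition on the sampling allows no constant factor for DTW.

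## 1.4 Techniques

We align every input curve with one random input curve $R$. A good center induces a second alignment with $R$. The key fact is that the two alignments cannot drift apart without paying for it, since otherwise a regular curve would repeat itself too often in one place. This lets us cut all curves at positions that can be computed without knowing the center.

A curve that is locally far from $R$ can only be cut into long pieces, but it also needs only a coarse description of the center there. A dynamic program over a random hierarchy of intervals of $R$ therefore handles all curves and scales together.

The random hierarchy follows the idea of Arora's dissection [3]. Candidate vertices come from grids around an approximate solution, as in [15]. Lemma 7 is the Vitali covering argument. The reduction in Section 3 combines the repeated vertices of [15] with the product construction of Jiang and Li [12].

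# 2 Hardness of the MEB problem for regular curves

We reduce from 3-SAT with variables $x_1,\dots,x_v$. Put $T=8(v+2)$, and define the *low* and *high* vertices
$$l_k=\lfloor k/8\rfloor,\qquad h_k=\lfloor (k+2)/8\rfloor+2 .$$
The instance contains the curve $R=l_0h_0\cdots l_{T-1}h_{T-1}$. Every other curve is obtained from $l_0h_0\cdots l_Th_T$ by *lowering* some vertices by 1.

- The curve of variable $x_b$ lowers $h_2$, $l_{8b+3}$ and $h_{8(v+1)+2}$.
- The curve of a clause lowers $h_{8b+2}$ for each of its literals $x_b$, and $h_{8b+3}$ for each of its literals $\neg x_b$.

Edges have length at most 3, and each curve takes each value $O(1)$ times. After scaling by $1/3$, the instance is $\kappa$-regular for an absolute constant $\kappa$. We argue with the unscaled curves.

**Lemma 1.** *If the formula is satisfiable, some curve is within discrete Fréchet distance $1/2$ of all input curves.*

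*Proof.* All curves advance in step with $R$, with one exception per curve. For one value of $k$, the curve runs through $l_kh_kl_{k+1}$ while $R$ waits at $l_k$. A variable curve does so at $k=2$ if its variable is false, and at $k=8(v+1)+2$ otherwise. A clause curve does so at the lowered vertex of a true literal.

While $R$ is at a high vertex, the current vertices differ by at most 1. The same holds while $R$ is at $l_k$, unless $k\in\{8b+2,8b+3\}$ and both values $b-1$ and $b+1$ occur. If $x_b$ is true, then $b-1$ occurs only at $k=8b+3$ and $b+1$ only at $k=8b+2$. If $x_b$ is false, the roles are reversed. So the midpoints of the current ranges form the required center. □

**Lemma 2.** *If some curve is at discrete Fréchet distance less than 1 from all input curves, the formula is satisfiable.*

*Proof.* Synchronizing the alignments along the center gives a simultaneous traversal in which the current vertices differ by less than 2, hence by at most 1. The *lead* of a curve is its current index minus that of $R$. It starts at 0, ends at 2, and changes by at most 1 per step. Since $h_j-l_k\ge2$ for $k\le j+2$, a curve can have lead $\pm1$ or $\pm3$ only while it is at a lowered high vertex.

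Consider a variable curve. Its lead is at most 0 before $h_2$, and hence at most 2 on leaving $h_2$. Strictly between its two lowered high vertices, the lead is therefore always 2, always 0, or always at most $-2$. In the last case it could never reach 1. Set $x_b$ to true if this lead is 0, and to false if it is 2.

Every clause curve has lead 1 at some moment. It is then at a lowered vertex $h_k$ of value $b+1$, while $R$ is at $l_k$. So the curve of $x_b$ is not at its lowered vertex $l_{8b+3}$, which has value $b-1$. If $k=8b+2$, this makes $x_b$ true. If $k=8b+3$, it makes $x_b$ false. In both cases the clause is satisfied. □

**Theorem 3.** *There is a constant $\kappa$ such that the MEB problem for the discrete Fréchet distance on $\kappa$-regular collections in 1D is NP-hard to approximate within $2-\varepsilon$, for every $\varepsilon>0$.*

# 3 Hardness of the average curve problem for packed curves

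Write $\mathrm{scs}(S)$ for the length of a shortest common supersequence of a set of strings $S$. Given a cubic graph on $\{1,\dots,v\}$, let $S_1$ contain the strings $ab$ and $ba$ for every edge $\{a,b\}$. Then $\mathrm{scs}(S_1)$ equals $v$ plus the size of a minimum vertex cover. Vertex cover is APX-hard on cubic graphs [2], where covers have size at least $v/2$. Hence $\mathrm{scs}(S_1)$ is NP-hard to approximate within some constant factor greater than 1.

Let $a\cdot X$ be the string obtained by prefixing the coordinate $a$ to every letter of $X$. Following [12], define
$$S_{t+1}=\{(a\cdot X)(b\cdot Y)\mid ab\in S_1,\ X,Y\in S_t\}.$$
For fixed $t$, the set $S_t$ has polynomial size, and each of its strings has $2^t$ distinct letters.

**Lemma 4** (cf. [12])**.** $\mathrm{scs}(S_t)=\mathrm{scs}(S_1)^t$.

*Proof.* The upper bound follows by substitution. For the lower bound, take a supersequence $Z$ of $S_{t+1}$. For each $a$, greedily cut the subsequence of letters that start with $a$ into shortest supersequences of $a\cdot S_t$. Mark the end of each complete piece with $a$. There are at most $|Z|/\mathrm{scs}(S_t)$ marks.

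Let $ab\in S_1$. Some string $a\cdot X$ cannot be completed before the first mark $a$. If no mark $b$ followed that mark, the rest of $Z$ would miss some $b\cdot Y$. So the marks form a supersequence of $S_1$. □

Fix $t$; constants in this section may depend on it. Let $n=|S_t|+1$ and $\xi=1/(Cvn)$ for a large constant $C$. Map the letter $(a_1,\dots,a_t)$ to the point
$$\sum_{j=1}^t a_j\xi^j\,(1,j)\in\mathbb R^2,$$
and let $z=(-1/2,0)$. The curve of a string starts at $z$ and then visits its letters in order, with every vertex repeated $w$ times. We add one curve of the same complexity that stays at $z$.

**Lemma 5.** *These curves are 7-packed.*

*Proof.* A curve has at most $2^t$ edges of positive length. The edge from $z$ has *level* 0. Any other edge has level $j$ if its two letters first differ in coordinate $j$. An edge of level $j$ has length $O(v\xi^j)$ and makes an angle $O(v\xi)$ with the line spanned by $(1,j)$.

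Take a ball of radius $r$. Edges of length at most $2^{-t}r$ contribute at most $r$ in total. Among the other edges that meet the ball, let $e$ have the largest level $j$. We may assume $j\ge1$. Let $Y$ be the substring of the letters that share their first $j-1$ coordinates with the endpoints of $e$. The ball lies within $O(v\xi^j)$ of every letter of $Y$.

Let $f$ be an edge of level $i\le j$ with no endpoint in $Y$. Take the letter at an end of $f$ that has the longest common prefix with $Y$, and let $i'<j$ be the first coordinate where it differs from $Y$. We have $i'\ne i$, because within one string every proper prefix has exactly two continuations.

If $i'<i$, then $f$ has length $O(v\xi^{i'+1})$. If $i'>i$, then the direction from that letter to $Y$ makes an angle $\Omega(1)$ with the line through $f$. In both cases $f$ is at distance $\Omega(\xi^{j-1})$ from $Y$ and misses the ball. Only $e$ and the two edges that enter and leave $Y$ remain, and each contributes at most $2r$. □

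**Theorem 6.** *For 7-packed curves in the plane, it is NP-hard to approximate $\mathrm{OPT}$ or $\mathrm{OPT}_\lambda$ within any constant factor. This holds even if all curves have the same complexity and lie in a set of diameter 1.*

*Proof.* Let $s=\mathrm{scs}(S_t)\le(2v)^t$. The center that visits $z$ and then a shortest supersequence has speed at most 1. It costs at most $s$ for the constant curve. The letters lie in a set of diameter $1/n$, so it costs at most $s/n$ for each other curve. Hence $\mathrm{OPT}\le\mathrm{OPT}_\lambda\le2s$.

Distinct letters are at distance at least $\xi^t/2$. Choose a polynomially bounded $w$ with $w(\xi^t/5)^p>2(2v)^t$. A center of cost at most $2s$ must match every repeated letter to some vertex within distance $\xi^t/5$. These vertices spell a common supersequence, and each costs at least $4^{-p}$ for the constant curve. Hence $\mathrm{OPT}\ge4^{-p}s$.

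By Lemma 4, an $F$-approximation determines $\mathrm{scs}(S_1)$ within the factor $(2\cdot4^pF)^{1/t}$. This tends to 1 as $t$ grows. □

# 4 Alignments of regular curves

A curve is *$K$-steady* if its speed is at most $K$ and every subcurve of diameter $\Delta$ has at most $K(1+\Delta)$ vertices. Every $\kappa$-regular curve is $\kappa$-steady.

We write $a\lesssim b$ for $a\le Cb$. Here and below, $C$ depends only on $d,p,\kappa,\lambda,\Lambda$ and the steadiness constants of the curves concerned. A subscript indicates further dependence. We assume $0<\varepsilon\le1$ and put $\psi(x)=x^p(1+x)$.

We use three elementary facts. First, for $a,b\ge0$,
$$(a+b)^p\le(1+\varepsilon)a^p+C_\varepsilon b^p.\tag{1}$$
Second, let $e_1,\dots,e_k\ge0$ have consecutive differences bounded by a constant, and let $e$ be their maximum. Counting the terms that are at least $e/2$ gives
$$\sum_j e_j^p\gtrsim e^p\min(k,1+e).\tag{2}$$
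This applies to consecutive links between curves of bounded speed. Third, a $K$-steady curve $S$ with $k\ge2K$ vertices has diameter at least $k/(2K)$. So (2) gives, for every point $y$,
$$\sum_{x\in S}\|x-y\|^p\gtrsim k^{p+1}.\tag{3}$$

We also use one operation on alignments. To *refit* an alignment of a curve $a$ with $P[i,i']$ to the subcurve $P[u,u']$, replace every index of $P$ by the nearest index in $[u,u']$ and delete repeated links. Then match the first and last vertex of $a$ to the vertices that are still missing at the start and end of $P[u,u']$.

## 4.1 Composing alignments

Let $X_0,\dots,X_h$ be curves, with $h\le3$, and suppose consecutive curves are aligned. Synchronizing the alignments along the shared curves gives a *joint walk*. This is a sequence of *states*, each holding one index per curve, that traces all $h$ alignments. In each step, a nonempty set of curves advances by one vertex.

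A link is *introduced* at the first state that contains it. Let $g(s)$ be the total length of the $h$ links of state $s$.

**Lemma 7.** *Let $f,w\ge0$ be functions on $\{1,\dots,T\}$. Suppose that for every $s$, the sum of $w$ over the window of radius $C(1+f(s))$ around $s$ is $\gtrsim\psi(f(s))$. Then $\sum f^p\lesssim\sum w$.*

*Proof.* Process the points by decreasing $f$. Keep a point if its window is disjoint from the windows kept so far. Every $s$ is within $2C(1+f(s'))$ of a kept point $s'$ with $f(s')\ge f(s)$. So $\sum f^p\lesssim\sum_{\text{kept}}\psi(f(s'))\lesssim\sum w$. □

**Lemma 8.** *Suppose that all $X_a$ are steady and have $\lesssim m$ vertices, and that of any two consecutive curves at least one has $\gtrsim m$ vertices. If the alignments have total cost $W$, then $\sum_s g(s)^p\lesssim W$. In particular, $\mathrm{DTW}(X_0,X_h)\lesssim W$.*

*Proof.* We first show that for a large constant $k_0$, any $k\ge k_0$ consecutive steps satisfy one of two alternatives:

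- the links introduced in these steps cost $\gtrsim k^{p+1}$; or
- every curve advances $\gtrsim k$ times.

Some curve advances at least $k/4$ times. Suppose that a curve advances $bk$ times, for a constant $b>0$. The vertices it moves to have diameter at least $\Delta=bk/(2K)$. Consider a neighbouring curve. If an introduced link between the two has length at least $\Delta/4$, then (2) gives the first alternative. Otherwise the neighbour visits two vertices at distance at least $\Delta/2$, so it advances at least $\Delta/(2K)$ times. Repeating this at most three times proves the claim.

Let $T\lesssim m$ be the number of states. Every alignment has $\gtrsim T$ links. If $\max g>T$, then (2) gives $W\gtrsim T(\max g)^p$, and we are done.

Otherwise we apply Lemma 7 with $f=g$, where $w(s)$ is the cost of the links introduced at $s$. We check its hypothesis in two cases.

If $g(s)\ge2k_0$, take $k=\lfloor g(s)\rfloor-1$ consecutive steps whose states include $s$. The first alternative suffices directly. Under the second, the alignment with the longest link at $s$ introduces $\gtrsim k$ links, one of which has length at least $g(s)/3-2K$. Then (2) gives cost $\gtrsim\psi(g(s))$.

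If $g(s)<2k_0$, consider the $k_0$ steps before $s$, or the whole initial part of the walk if there are fewer. Either they introduce cost $\gtrsim1$, or all links of $s$ are introduced there. Both give cost $\gtrsim\psi(g(s))$.

For the last statement, project the walk onto $X_0$ and $X_h$. □

Now suppose that $X_0=X_h=P$ is regular. The *lag* $D(s)$ is the diameter of the subcurve of $P$ between the two indices of $P$ in state $s$.

**Lemma 9.** *If all $X_a$ are steady, then for every state $s$ there is a state $s'$ with $|s'-s|\lesssim1+D(s)$ and $g(s')\gtrsim D(s)$. Under the hypotheses of Lemma 8, we also have $\sum_sD(s)^p\lesssim W$.*

*Proof.* Let $D=D(s)>0$, $k=\lceil5\kappa\rceil$ and $e=D/(4k)$. By symmetry, assume that the first copy of $P$ is at index $i_0$ and the second at index $i_1>i_0$. Suppose for contradiction that $g\le e$ at $s$ and during the next $C(1+D)$ steps, for a large $C$.

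Walk forward until the first copy reaches $i_1$, and let $i_2$ be the index of the second copy at that moment. Continue in this way, and put $Q_a=P[i_a,i_{a+1}]$. The second copy traverses $Q_a$ while the first traverses $Q_{a-1}$. So their diameters differ by at most $2e$, and by induction
$$D/2\le\operatorname{diam}Q_a\le3D/2\qquad\text{for }a<k.$$
In each round, every curve stays in a set of diameter at most $2D$. By steadiness a round takes $\lesssim1+D$ steps, so the assumption $g\le e$ covers all rounds.

We also have $\|P(i_a)-P(i_0)\|\le ae\le D/4$. Hence all $Q_a$ lie in the ball of radius $2D$ around $P(i_0)$. Each has at least $\max(1,D/2)$ edges. So this ball contains at least $k\max(1,D/2)>\kappa\max(1,2D)$ vertices, which contradicts regularity.

For the second statement, note that the walk has at least $1+D$ states. By (2), the sum of $g^p$ over the states within $1+D$ of $s'$ is $\gtrsim\psi(D)$. Now apply Lemma 7 with $f=D$ and $w=g^p$, followed by Lemma 8. □

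## 4.2 Steady centers suffice

In this section, $G$ is a $\kappa$-regular collection. Given a center $c$, choose $R\in G$ with
$$\Gamma:=\mathrm{DTW}(c,R)\le\mathrm{cost}(c)/n.$$
Let $\gamma$ be an optimal alignment of $c$ and $R$ with the fewest links. For an interval $J$ of indices of $R$, let $\Gamma(J)$ be the cost of the links at $J$.

**Lemma 10.** *There is a constant $K=K(d,p,\kappa,\lambda,\varepsilon)$ such that for every $c$ of speed at most $\lambda$, some $K$-steady curve $c'$ of speed at most $\lambda$ has $\mathrm{cost}(c')\le(1+2\varepsilon)\mathrm{cost}(c)$.*

*Proof.* The *time* of a vertex of $c$ is the first index of $R$ matched to it. Its *height* is the length of that link. Let $c_J$ be the subcurve, possibly empty, of the vertices with time in $J$.

*Windows.* Call $J$ *heavy* if $\Gamma(J)\ge b|J|^{p+1}$, where $b>0$ is a small constant. Partition the indices of $R$ from left to right into *windows*. Each window is the longest heavy interval that starts at the first unused index, or a single index if there is no such interval. A union of two or more consecutive windows is then not heavy.

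Define $\rho_J\ge0$ by $\rho_J^p(|J|+\rho_J)=\Gamma(J)$. Every window satisfies $|J|\lesssim1+\rho_J$. Every window but the last satisfies $\rho_J\lesssim|J|$, since adding the next index gives an interval that is not heavy.

*Chunks.* Let $k$ be a large integer. Sum the quantity
$$s^p\cdot\#\{x\in c_J\mid x\text{ has height at least }s/8\}$$
over $s=2^{-a}\rho_J$ for $k<a\le2k$. By geometric summation the result is $\lesssim\Gamma(J)$. Choose $s=s_J$ among these values so that the quantity is $\lesssim\Gamma(J)/k$. Greedily cut $c_J$ into *chunks*, that is, maximal subcurves that stay within $s$ of their first vertex.

We claim that the number $N_J$ of chunks satisfies
$$N_J\,\psi(s)\lesssim\Gamma(J)/k.\tag{4}$$
Extend every chunk but the last by the next vertex, so that its ends are more than $s$ apart. There are $\lesssim|J|/(1+s)$ extended chunks whose times vary by more than $s/8$. Together with the last chunk, they contribute $\lesssim|J|s^p+\psi(s)\lesssim2^{-k}\Gamma(J)$.

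In any other extended chunk, the corresponding vertices of $R$ are within $s/8$ of one point, and one end of the chunk is more than $s/2$ from that point. By the speed bound, $\gtrsim1+s$ of its vertices have height at least $s/8$. The choice of $s$ now gives (4).

It follows that $N_J\lesssim_k(|J|+\rho_J)/(1+\rho_J)\lesssim1$. If $\Gamma(J)=0$, there is at most one chunk.

*Cost.* Replace each chunk by the fewest equally spaced points that lead from its first to its last vertex at speed at most $\lambda$. This gives $c'$. A new chunk has $\lesssim1+s$ vertices, and no more than the old chunk. Map the old vertices monotonically onto the new ones. This turns an alignment of $c$ with $P\in G$ into one of $c'$ with $P$, and changes link lengths by at most $2s$.

Links longer than $C_\varepsilon s$ grow in cost by a factor of at most $1+\varepsilon$. By regularity, the other links of the chunk use $\lesssim_\varepsilon1+s$ vertices of $P$. They therefore yield $\lesssim_\varepsilon1+s$ distinct new links, of total cost $\lesssim_\varepsilon\psi(s)$. By (4),
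$$\mathrm{DTW}(c',P)\le(1+\varepsilon)\mathrm{DTW}(c,P)+C_\varepsilon\Gamma/k.$$
Take $k\ge C_\varepsilon/\varepsilon$ and sum over $P$.

*Steadiness.* Let $Z$ be a subcurve of $c'$ of diameter $\Delta$. Each chunk contributes $\lesssim1+\Delta$ vertices to $Z$, so each window contributes $\lesssim_k1+\Delta$. Let $U$ be the union of the windows strictly between the first and the last window that contribute. We may assume that $U$ consists of at least two windows. These contribute $\lesssim_k|U|$ vertices.

Since $U$ is not heavy, (2) shows that its links have length $\lesssim b^{1/(p+1)}|U|$. Every vertex of $R$ with index in $U$ is matched to a vertex of $c_U$, or to the last vertex of $c$ with an earlier time, which lies on $Z$. So it is within $C(b^{1/(p+1)}+2^{-k})|U|$ of $Z$. For small $b$ and large $k$, regularity gives $|U|/\kappa-1\le\Delta+|U|/(2\kappa)$. Hence $|U|\lesssim1+\Delta$. □

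**Lemma 11.** *Suppose the curves of $G$ have pairwise discrete Fréchet distance at most $\Lambda$. There is a constant $K=K(d,p,\kappa,\Lambda,\varepsilon)$ such that for every curve $c$, some $K$-steady curve $c'$ has $\mathrm{cost}(c')\le(1+3\varepsilon)\mathrm{cost}(c)$.*

*Proof.* Since $\gamma$ has the fewest links, its diagonal steps cut it into *stars*. Star $\tau$ matches subcurves $c_\tau$ and $R_\tau$, one of which is a single vertex. Let $\Gamma_\tau$ be its cost. By (3), $|R_\tau|\lesssim1+\sqrt{\Gamma_\tau}$.

*Thinning.* In a star with $R_\tau=\{r\}$, let $s=\delta\min(1,\Gamma_\tau^{1/p})$, where $\delta\le1$. Contract each maximal run of vertices of $c_\tau$ within $s$ of $r$ to its first vertex. Then $\lesssim\delta^{-p}(1+\Gamma_\tau)$ vertices remain.

In an alignment with $P\in G$, each vertex of $P$ receives at most one new link, obtained by moving its first link by at most $2s$. The cost of that link grows by a factor of at most $1+\varepsilon$, unless the vertex is within $C_\varepsilon s$ of $r$. There are $\lesssim_\varepsilon1$ such vertices per star, so they cost $\lesssim_\varepsilon\delta^p\Gamma$ in total. For small $\delta$, thinning increases $\mathrm{cost}(c)$ by a factor of at most $1+2\varepsilon$.

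From now on $c$ is the thinned curve, and constants may depend on $\varepsilon$. We keep the numbers $\Gamma_\tau$, which still bound the costs of the stars.

*The new center.* Let $\eta>0$ be small, and let $1\le M<M'$ be thresholds chosen below. Constants do not depend on these three numbers. A star is *bad* if $\Gamma_\tau>M'$. Obtain $c'$ by replacing $c_\tau$ with $R_\tau$ in every bad star. Then $c'$ has an alignment with $R$ whose links have length at most $M'$, with $\lesssim M'$ links per vertex of $R$. So $c'$ is steady, with a constant that depends on $M'$.

*Calm cuts.* Fix $P\in G$. Let $\beta$ be an optimal alignment of $P$ with $c$. Let $\alpha$ be an alignment of $R$ with $P$ whose links have length at most $\Lambda$. By regularity, every vertex is in $\lesssim1$ links of $\alpha$.

Let $\mu_\tau$ be $\Gamma_\tau$ plus the cost of the links of $\beta$ at $c_\tau$, and put $\mu=\sum_\tau\mu_\tau$. The cut after star $\tau$ is *calm* if
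$$\sum_{|\tau'-\tau|\le r}\mu_{\tau'}\le(M/\eta)\,r\qquad\text{for all integers }r\ge1.$$
We also call the two ends of $\gamma$ calm. The greedy selection from Lemma 7 shows that $\lesssim\eta\mu/M$ cuts are not calm.

Take a joint walk of $P,c,R,P$ along $\beta,\gamma,\alpha$. We claim that its lag $D$ just before a calm cut is $\lesssim(M/\eta)^2$. We may assume that $D$ exceeds a large constant. Project the walk to an alignment of $P$ with itself, and apply Lemma 9 with $h=1$. Within $\lesssim D$ steps of the cut, this alignment has $\gtrsim D$ consecutive links of length $\gtrsim D$. The corresponding states of the joint walk are within $\lesssim D$ stars of the cut, because $\alpha$ has $\lesssim1$ links per vertex.

Suppose these states visit $j$ vertices of $c$. Each of these vertices has a link of length $\gtrsim D$ in $\beta$ or $\gamma$, which costs $\gtrsim jD$ in total. Moreover, $R$ or the first copy of $P$ advances $\gtrsim D$ times in these states. Its vertices split into at most $j$ subcurves, each matched to a single point. By (3) and convexity, these links cost $\gtrsim D^2/j-CD$. One of the two bounds is $\gtrsim D^{3/2}$. Calmness gives $D^{3/2}\lesssim(M/\eta)D$, which proves the claim.

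*Rerouting.* Consider a stretch between consecutive calm cuts that contains a bad star. On this stretch, align $c'$ with $P$ through $R$, using $\alpha$. A bad star costs $\lesssim|R_\tau|\lesssim\Gamma_\tau/\sqrt{M'}$, and any other star costs $\lesssim1+\Gamma_\tau$. Refit this alignment to the part of $P$ that $\beta$ uses on the stretch. Outside such stretches, keep $\beta$.

By the claim, refitting involves only $\lesssim(M/\eta)^2$ vertices of $P$ and stars next to each of the two cuts. By calmness, these stars have total cost $\lesssim(M/\eta)^3$. So refitting costs at most $F(M/\eta)$ for a fixed polynomial $F$.

There are at most $\Gamma/M'$ such stretches, and they contain $\lesssim\eta\mu/M+\Gamma/M'$ stars. Hence
$$\mathrm{DTW}(c',P)-\mathrm{DTW}(c,P)\lesssim\eta\mu+\frac{\Gamma}{\sqrt{M'}}+\frac{(M+F(M/\eta))\,\Gamma}{M'}+\sum_{M<\Gamma_\tau\le M'}\Gamma_\tau .$$
Define $M_0=1$ and $M_{a+1}=(M_a+F(M_a/\eta))/\eta^2$. For some $a\le1/\eta$, the choice $(M,M')=(M_a,M_{a+1})$ makes the last sum at most $\eta\Gamma$. This choice does not depend on $P$, and it makes the right-hand side $\lesssim\eta\mu$. Sum over $P$ and take $\eta$ small. □

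# 5 Algorithms for the average curve problem

In this section, constants may depend on $\varepsilon$. We use three parameters: a small $\theta$, a large integer $L$ and a small $\delta$, chosen in that order. The constants $C$ and those hidden in $\lesssim$ do not depend on these parameters. The constants in running times may.

We analyse the algorithm against a fixed steady center $c$ of speed at most $\lambda$ with $|c|\lesssim m$. Let $R\in G$. We use three kinds of alignments:

- $\gamma$ is an optimal alignment of $c$ and $R$, of cost $\Gamma$;
- $\beta_P$ is an optimal alignment of $P$ and $c$, of cost $B_P$;
- $\alpha_P$ is an alignment of $R$ and $P$, of cost $A_P\le2\,\mathrm{DTW}(R,P)$.

Only the alignments $\alpha_P$ are known to the algorithm. Put $V=\sum_PA_P$.

## 5.1 Cutting the curves

Build a random binary tree of intervals of indices of $R$, with root $[1,|R|]$. A node $I$ with $|I|\le L$ is a leaf. Any other node is split in two, and the size of its left child is a uniformly random integer in $[|I|/3,2|I|/3]$. The tree has $H=O(\log m)$ levels.

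Let $R^I$ be the subcurve with indices in $I$. Let $P^I$ and $c^I$ be the subcurves matched to it by $\alpha_P$ and $\gamma$, at costs $A_P(I)$ and $\Gamma(I)$. The subcurves of adjacent intervals share at most one vertex.

An internal node $I$ is *wide* for $\alpha_P$ or for $\gamma$ if that alignment has a link of length at least $\theta|I|$ at $I$. By (2), we then have
$$|I|^{p+1}\lesssim\theta^{-p-1}A_P(I)\quad\text{or}\quad|I|^{p+1}\lesssim\theta^{-p-1}\Gamma(I),\tag{5}$$
respectively. Let $\mathcal I_P$ consist of the maximal nodes that are leaves, wide for $\alpha_P$, or wide for $\gamma$. These nodes partition the indices of $R$.

**Lemma 12.** *For every $P\in G$ there is a random variable $E_P\ge0$ with*
$$\sum_{I\in\mathcal I_P}\mathrm{DTW}(c^I,P^I)\le(1+2\varepsilon)B_P+E_P,\qquad\mathbb E[E_P]\lesssim(\sqrt\theta+1/L)(A_P+B_P+\Gamma).$$

*Proof.* Take a joint walk of $P,c,R,P$ along $\beta_P,\gamma,\alpha_P$. For $1\le t<|R|$, let $\omega_t$ be the larger value of $g+D$ at the two ends of the step in which $R$ advances from $t$ to $t+1$. Put $\omega_0=\omega_{|R|}=0$. These numbers do not depend on the tree. By Lemmas 8 and 9,
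$$\sum_t\omega_t^p\lesssim A_P+B_P+\Gamma.\tag{6}$$
If $\mathcal I_P$ contains only the root, there is no error. Otherwise let $I=[a,b]\in\mathcal I_P$. We bound $\mathrm{DTW}(c^I,P^I)$ in two ways.

*Through $R$.* The parent of $I$ is not wide, so all links of $\alpha_P$ and $\gamma$ at $I$ are shorter than $3\theta|I|$. By steadiness, $c^I$ and $P^I$ have $\lesssim|I|$ vertices. Composing the two alignments costs $\lesssim\theta^p|I|^{p+1}$.

*By refitting.* In the states whose index of $R$ lies in $I$, the center traverses $c^I$ and the second copy of $P$ traverses $P^I$. Let $\beta_I$ be the part of $\beta_P$ in these states, and refit it to $P^I$.

Consider the right end, and write $\omega=\omega_b$. Refitting adds $\lesssim1+\omega$ links of length at most $\omega$, which cost $\lesssim\psi(\omega)$. It also moves some number $k$ of consecutive links by at most $\omega$. By (1), this costs an $\varepsilon$ fraction of their old cost, plus $Ck\omega^p$.

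Let $C'$ be a large constant. If $k\le C'(1+\omega)$, the last term is $\lesssim\psi(\omega)$. Otherwise the $k$ links match at least $k/2$ vertices of $c$ into a set of diameter at most $\omega$. By steadiness and (2), their old cost is $\gtrsim k^{p+1}$, so $Ck\omega^p$ is at most an $\varepsilon$ fraction of it. The left end is symmetric. Hence
$$\mathrm{DTW}(c^I,P^I)\le(1+2\varepsilon)\,\mathrm{cost}(\beta_I)+C\psi(\omega_{a-1})+C\psi(\omega_b).$$

*Summation.* If the tree splits a node between $t$ and $t+1$, call $t$ a *cut* and let $z_t>L$ be the size of that node. At a cut $t$, consecutive parts $\beta_I$ share at most one link, of cost at most $\omega_t^p$. Taking the better of the two bounds for each $I$, we can set
$$E_P=C\sum_{\text{cuts }t}\left(\omega_t^p+\min\{\omega_t^{p+1},\theta^pz_t^{p+1}\}\right).$$

Only $O(1)$ nodes that contain $t$ have size in $(2^j,2^{j+1}]$. Each of them is split at $t$ with conditional probability $\lesssim2^{-j}$. So the expected contribution of $t$ is
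$$\lesssim\frac{\omega_t^p}{L}+\sum_j2^{-j}\min\{\omega_t^{p+1},\theta^p2^{j(p+1)}\}\lesssim\left(\frac1L+\theta^{p/(p+1)}\right)\omega_t^p .$$
The last step holds because the terms decrease geometrically on both sides of $2^j=\omega_t\theta^{-p/(p+1)}$. Now use (6). □

## 5.2 A dynamic program over the tree

In this subsection we assume that $V>0$, that $\Gamma\lesssim V$, and that all links of $\gamma$ have length $\lesssim m$.

The *base nodes* are the maximal nodes that are leaves or wide for $\gamma$. They and their ancestors are the *upper nodes*. At an upper node $I$, all links of $\gamma$ have length $\lesssim|I|$. So there is a constant $C_1$ such that $c^I$ has at most $C_1|I|$ vertices, all within $C_1|I|$ of the first vertex of $R^I$.

For any node $I$, a curve is *admissible* if it satisfies these two bounds with $2C_1$ in place of $C_1$ and has speed at most $\lambda'=(1+\varepsilon)\lambda$.

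Two curves $a$ and $b$ are *$(e,s)$-close* if their complexities differ by at most $e$ and $\|a(j)-b(j)\|\le s$ for all $j$. Here a curve is padded by repeating its last vertex. Padding never decreases a DTW distance. So (1) gives, for every curve $Q$,
$$\mathrm{DTW}(a,Q)\le(1+\varepsilon)\big(\mathrm{DTW}(b,Q)+e\,y^p\big)+Cs^p(|b|+e+|Q|),\tag{7}$$
where $y$ is the distance between the last vertices of $b$ and $Q$.

**Seeds.** For an internal node $I$, let $q=\lceil|I|/L\rceil$. A *seed* is an admissible curve that interpolates linearly, with $q$ equal steps per segment, between points of a grid of side $\varepsilon q/\sqrt d$. There are $O(1)$ seeds. If $I$ is an upper node, drop fewer than $q$ final vertices of $c^I$, round every $q$-th vertex, and interpolate. This gives a seed that is $(C|I|/L,\,C|I|/L)$-close to $c^I$.

For a leaf $I$, let $\sigma=\min\{1,(V/(nm))^{1/p}\}$. A *seed* is an admissible curve whose vertices lie on a grid of side $\delta s/\sqrt d$ and within $2s$ of a vertex of $R^I$. The scale $s$ is common to all its vertices and ranges over $\sigma,2\sigma,4\sigma,\dots$ up to $CLnm\sigma$. There are $O(\log(nm))$ seeds.

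If the leaf $I$ is an upper node, the longest link $h$ of $\gamma$ at $I$ satisfies $h\lesssim\min(L,V^{1/p})$. Rounding $c^I$ at the least scale $s\ge h$ gives a seed that is $(0,\delta(h+\sigma))$-close to $c^I$. We take $\delta$ so small that $\delta(h+\sigma)\le\varepsilon/(2L)$.

**Estimates.** Let $S(I)$ be the set of curves $P\in G$ for which no proper ancestor of $I$ is wide for $\alpha_P$. For $P\in S(I)$ we have $|P^I|\lesssim|I|$. For an admissible curve $a$, we compute an upper bound $\mathrm{est}(a,P^I)$ on $\mathrm{DTW}(a,P^I)$.

At a leaf we use the exact value. At an internal node, cut both curves into blocks of $q$ vertices and move each vertex to the first vertex of its block. Find an optimal alignment of the resulting curves and return its true cost. By (1),
$$\mathrm{est}(a,P^I)\le(1+\varepsilon)^2\,\mathrm{DTW}(a,P^I)+C|I|^{p+1}/L.\tag{8}$$

This takes $O(|I|\log m)$ time by the method of [1, Section 2.3]. Indeed, the table of link costs consists of $O(1)$ constant rectangles. Inside one of them, a cheapest path over a displacement $(i,j)$ has $\max(i,j)$ steps. So the values on its outgoing boundary follow from those on its incoming boundary by range-minimum queries.

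**Algorithm:** We fill a table for each node $I$, from the leaves up. An entry is an admissible curve with a *value*.

1. Enter every seed $a$, with value $\sum_{P\in S(I)}\mathrm{est}(a,P^I)$.
2. If $I$ has children $I_1$ and $I_2$, let $S'=S(I_1)=S(I_2)$. For each pair of entries $a_1,a_2$ of their tables, form $a=a_1xa_2$. The *connector* $x$ consists of the fewest equally spaced points, possibly none, that give speed at most $\lambda'$. If $a$ is admissible, enter it with value
$$\mathrm{val}(a_1)+\mathrm{val}(a_2)+\sum_{P\in S'}\sum_{y\in x}\|y-\mathrm{last}(P^{I_1})\|^p+\sum_{P\in S(I)\setminus S'}\mathrm{est}(a,P^I).$$
3. If $I$ is internal, keep one entry of least value for each *signature*. The signature of $a$ consists of its first vertex, its last vertex, the number $\lfloor|a|LH/|I|\rfloor$, and the cells of a grid of side $q$ that contain $a(1),a(1+q),a(1+2q),\dots$.

Concatenating alignments shows that the value of an entry $a$ is at least $\sum_{P\in S(I)}\mathrm{DTW}(a,P^I)$. At the root, it is therefore at least $\mathrm{cost}(a)$. Entries with the same signature are $(|I|/(LH),\,C|I|/L)$-close.

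**Lemma 13.** *The table of the root has an entry of value at most*
$$(1+\varepsilon)^3\sum_{P\in G}\sum_{I\in\mathcal I_P}\mathrm{DTW}(c^I,P^I)+C\left(\frac{\theta^{-p-1}}L+L\delta\right)(V+n\Gamma).$$

*Proof.* We define curves $b_I$ and $a_I$ for all upper nodes. At a base node, $b_I$ is the seed that approximates $c^I$. At any other upper node, $b_I$ is the combination of $a_{I_1}$ and $a_{I_2}$ in step 2. At a leaf, $a_I=b_I$. At an internal node, $a_I$ is the surviving entry with the signature of $b_I$.

*Connectors.* Signatures preserve endpoints. So every connector joins the ends of the seeds of two adjacent base nodes. If both nodes are leaves, the gap is at most $\lambda+\varepsilon\le\lambda'$, and the connector is empty. Otherwise the larger node $J$ is wide for $\gamma$. The length of the connector and its number of vertices are then $\lesssim|J|/L$.

*Closeness.* We show that $a_I$ and $b_I$ are $(C|I|/L,\,C|I|/L)$-close to $c^I$. For large $L$, this also shows inductively that $b_I$ is admissible.

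The difference in complexity has four sources:

- the seeds contribute $\lesssim|J|/L$ per base node $J\subseteq I$;
- the connectors contribute $\lesssim|J|/L$ per base node;
- shared vertices contribute at most one per boundary between base nodes, and each such node has more than $L/3$ indices;
- step 3 contributes at most $|I|/(LH)$ per level.

The total is $\lesssim|I|/L$.

Since $c$ has speed at most $\lambda$, an index shift of this size moves its vertices by $\lesssim|I|/L$. So the pointwise error at $I$ exceeds the larger pointwise error at its children by $\lesssim|I|/L$. Sizes decrease geometrically along a path of the tree. Hence the pointwise error is $\lesssim|I|/L$ as well.

*Value.* Step 3 never increases a value. Unrolling step 2 bounds the value at the root by $\sum_P\sum_{I\in\mathcal I_P}\mathrm{est}(b_I,P^I)$, plus one connector term for each $P$ and each boundary in $\mathcal I_P$. Fix $P$.

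Let $I\in\mathcal I_P$ be internal. The $p$-th power of the distance between the last vertices of $c^I$ and $P^I$ is $\lesssim|I|^p+A_P(I)/|I|$. By (7) and (8),
$$\mathrm{est}(b_I,P^I)\le(1+\varepsilon)^3\,\mathrm{DTW}(c^I,P^I)+C\big(|I|^{p+1}+A_P(I)\big)/L .$$
By (5), these errors sum to $\lesssim\theta^{-p-1}(A_P+\Gamma)/L$.

Let $I\in\mathcal I_P$ be a leaf. The additive error in (7) is $\lesssim|I|\delta^p(\Gamma(I)+V/(nm))$. These errors sum to $\lesssim\delta(L\Gamma+V/n)$.

Finally, consider a nonempty connector at the right end of $I\in\mathcal I_P$, with $J$ as above. It has $\lesssim|J|/L$ vertices, each at distance $\lesssim|I|+|J|$ from $\mathrm{last}(P^I)$. So it costs $\lesssim\max(|I|,|J|)^{p+1}/L$. The larger of $I$ and $J$ is wide, and each node is charged $O(1)$ times. By (5), the connectors cost $\lesssim\theta^{-p-1}(A_P+\Gamma)/L$.

Summing over $P$ proves the lemma. □

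## 5.3 Approximating the average curve

We use one result of Agarwal et al. [1, Theorem 1.1]. For two $\varphi$-packed curves of complexity at most $m$ in fixed dimension, an alignment of at most twice the optimal cost can be computed in $O(\varphi m\log m)$ time. As they note, this also holds for $p$-th powers of distances.

**Algorithm:** Choose $R\in G$ uniformly at random and compute the alignments $\alpha_P$. If $V=0$, return $R$. Otherwise, build the random tree and fill its tables.

We also try centers with a single vertex. Let $N$ be the total number of input vertices, and define $\rho$ by $N\rho^p=\mathrm{cost}(R(1))$. Evaluate all points of a grid of side $\delta\rho$ within distance $3\rho$ of $R(1)$. Return the best of these points and the entries at the root.

**Theorem 14.** *Fix $d,p,\kappa$, $\lambda\ge1$ and $\varepsilon>0$. Given a $\kappa$-regular collection of $n$ curves of complexity at most $m$, we can compute in $O(nm\log^8(nm))$ time a curve of speed at most $(1+\varepsilon)\lambda$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}_\lambda$ with probability at least $1/2$.*

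Time is measured on a real RAM with floor and roots. The algorithm also returns an upper bound on the cost that meets the same guarantee. So $r$ repetitions reduce the failure probability to $2^{-r}$.

*Proof.* **Running time:** The first vertex of an entry at $I$ is the first vertex of a seed on the leftmost path below $I$. It therefore takes $O(\log(nm))$ values, and the same holds for the last vertex. The rounded complexity takes $O(\log m)$ values, and the sequence of cells takes $O(1)$ values. So a table has $O(\log^3(nm))$ entries.

Step 2 considers $O(\log^6(nm))$ pairs, each in $O(n|I|\log m)$ time. The sizes of all nodes sum to $O(m\log m)$, which gives the stated bound. The other steps take less time.

**Approximation factor:** We prove a factor $1+O(\varepsilon)$, which suffices after rescaling $\varepsilon$. By Lemma 10, steady centers of speed at most $\lambda$ come within this factor of $\mathrm{OPT}_\lambda$.

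We may assume that such a center $c$ has $|c|\lesssim m$. To see this, suppose that $|c|/m$ exceeds a large constant. Then $c$ has diameter $\gtrsim|c|$, so (2) gives $\mathrm{cost}(c)\gtrsim n|c|^{p+1}$. Let $y$ be the vertex of $c$ that minimizes $\sum_P\mathrm{dist}(y,P)^p$, where $\mathrm{dist}$ is the distance to the nearest vertex. This sum is at most $\mathrm{cost}(c)/|c|$. Hence
$$\mathrm{cost}(y)\le m\sum_P(\mathrm{dist}(y,P)+m)^p\lesssim\frac m{|c|}\,\mathrm{cost}(c),$$
and we can replace $c$ by $y$.

If $\mathrm{OPT}_\lambda=0$, Lemma 8 now gives $V=0$, and the algorithm is exact. Otherwise fix such a center with $\mathrm{cost}(c)\le(1+3\varepsilon)\mathrm{OPT}_\lambda$.

With probability at least $3/4$, we have $n\Gamma\le4\,\mathrm{cost}(c)$. Assume that this holds. Lemma 8 gives $A_P\lesssim\Gamma+B_P$, so
$$V+n\Gamma\lesssim\mathrm{cost}(c).\tag{9}$$
Since $R$ has speed at most 1, we also have $\Gamma\lesssim\mathrm{OPT}_\lambda\le V$. Let $C_2$ be a large constant. We distinguish two cases.

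*(i) $\mathrm{cost}(c)\ge C_2nm^{p+1}$.* The center $c$ has diameter $\lesssim m$. By (1), its first vertex alone costs at most $(1+2\varepsilon)\mathrm{cost}(c)$. By Minkowski's inequality, a best single point $y^*$ is within $2\rho$ of $R(1)$. So some grid point costs at most $(1+\varepsilon)\mathrm{cost}(y^*)+C\delta^pN\rho^p$. Moreover, $N\rho^p\lesssim V+nm^{p+1}\lesssim\mathrm{cost}(c)$. For small $\delta$, this grid point costs $(1+O(\varepsilon))\mathrm{cost}(c)$.

*(ii) $\mathrm{cost}(c)<C_2nm^{p+1}$.* Then $\Gamma\lesssim m^{p+1}$, and (2) shows that all links of $\gamma$ have length $\lesssim m$. So the assumptions of Section 5.2 hold. By Lemma 12, (9) and Markov's inequality, with probability at least $3/4$ the tree satisfies
$$\sum_PE_P\lesssim(\sqrt\theta+1/L)\,\mathrm{cost}(c).$$
By Lemma 13, some entry at the root then has value at most
$$\left((1+\varepsilon)^3(1+2\varepsilon)+C\Big(\sqrt\theta+\frac{\theta^{-p-1}}L+L\delta\Big)\right)\mathrm{cost}(c).$$
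Choose $\theta$, then $L$, then $\delta$ so that the second term is at most $\varepsilon$. □

For curves that form a cluster, the bound on the speed can be removed.

**Theorem 15.** *Fix $d,p,\kappa,\Lambda$ and $\varepsilon>0$. Given a $\kappa$-regular collection of $n$ curves of complexity at most $m$ with pairwise discrete Fréchet distance at most $\Lambda$, we can compute in $O(nm\log^8(nm))$ time a curve whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$.*

*Proof.* A $K$-steady curve has speed at most $K$. By Lemma 11, $\mathrm{OPT}_K\le(1+3\varepsilon)\mathrm{OPT}$ for a constant $K$. Apply Theorem 14 with $\lambda=K$ and rescale $\varepsilon$. □

**Corollary 16.** *Fix a time weight $0<w\le1$, and represent a time series $x\in[0,1]^m$ by the planar curve with vertices $(wj,x_j)$. For $n$ arbitrary time series and fixed $\varepsilon>0$, the unrestricted DTW average of these curves has a randomized $(1+\varepsilon)$-approximation in $O(nm\log^8(nm))$ time.*

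*Proof.* After scaling by $1/2$, the curves are $O(1/w)$-regular. The diagonal alignment shows that their discrete Fréchet distances are at most $1/2$. Apply Theorem 15. □

# 6 Conclusions

We have shown that the DTW average of arbitrarily many regular curves has an approximation scheme in near-linear time, with no bound on the complexity of the center. The condition on the sampling cannot be dropped, and the corresponding statement for the discrete Fréchet MEB problem is false unless P = NP.

The constants in our running time grow at least exponentially in $\kappa$ and $1/\varepsilon$, and faster in Theorem 15. The algorithm is therefore not practical as stated.

For regular curves that are far apart, our guarantee is relative to centers of bounded speed. We leave open how well the unrestricted optimum can be approximated there. We have also not treated the objective of [15] that squares each DTW distance as a whole. Finally, Lemma 8 gives a triangle inequality up to a constant factor on regular collections. It would be interesting to know whether this leads to an approximation scheme for $k>1$ centers.

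# Bibliography

[1] P. K. Agarwal, K. Fox, J. Pan, and R. Ying. Approximating dynamic time warping and edit distance for a pair of point sequences. In *Symposium on Computational Geometry*, 2016. arXiv:1512.01876.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[4] M. Brill, T. Fluschnik, V. Froese, B. Jain, R. Niedermeier, and D. Schultz. Exact mean computation in dynamic time warping spaces. arXiv:1710.08937.

[5] K. Buchin, A. Driemel, and M. Struijs. On the hardness of computing an average curve. arXiv:1902.08053.

[6] M. Buchin, A. Driemel, K. van Greevenbroek, I. Psarros, and D. Rohde. Approximating length-restricted means under dynamic time warping. arXiv:2112.00408.

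[7] L. Bulteau, V. Froese, and R. Niedermeier. Tight hardness results for consensus problems on circular strings and time series. arXiv:1804.02854.

[8] J. Conradi, B. Kolbe, I. Psarros, and D. Rohde. Fast approximations and coresets for $(k,\ell)$-median under dynamic time warping. arXiv:2312.09838.

[9] M. Cuturi and M. Blondel. Soft-DTW: a differentiable loss function for time-series. arXiv:1703.01541.

[10] A. Driemel, S. Har-Peled, and C. Wenk. Approximating the Fréchet distance for realistic curves in near linear time. *Discrete & Computational Geometry*, 48(1):94–127, 2012.

[11] S. Har-Peled and B. Raichel. The Fréchet distance revisited and extended. *ACM Transactions on Algorithms*, 10(1):3, 2014.

[12] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing*, 24(5):1122–1139, 1995.

[13] D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition*, 42(9):2169–2180, 2009.

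[14] F. Petitjean, A. Ketterlin, and P. Gançarski. A global averaging method for dynamic time warping, with applications to clustering. *Pattern Recognition*, 44(3):678–693, 2011.

[15] M. Struijs. *Curve clustering: hardness and algorithms*. Master's thesis, Eindhoven University of Technology, 2018.
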